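\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ev}{Ev}
\DeclareMathOperator{\Od}{Od}
\DeclareMathOperator{\First}{First}

\begin{document}

\title{\bf Exactly Poisson firing in networks of threshold neurons with tuned delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a finite network of deterministic spiking neurons with transmission delays can fire exactly as a Poisson process. The neurons are of the integrate-and-fire type, with any threshold $n\ge2$ and no refractory period. The external stimuli are Poisson streams of excitatory impulses. A line between neurons either excites its target or resets it, and the reset acts first if the two coincide.

The answer is negative for every network without feedback, every network without inhibition, and every network whose lines hold a bounded number of impulses. Without these restrictions it is positive. For any neuronal model of the class and any $r<\lambda$, we construct a network in which one neuron receives a Poisson stream of intensity $\lambda$, the others receive no noise, and the stationary output is exactly Poisson with intensity $r$. No stationary network with total input intensity $\lambda$ achieves $r\ge\lambda$. The construction also reproduces exactly the spike trains of any irreducible finite-state continuous-time Markov model, provided $\lambda$ is at least three times the sum of its transition rates. It uses a pacemaker, lines of unlimited capacity and precisely tuned delays.

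\medskip\noindent
{\bf Keywords.} spiking neuron; Poisson stochastic process; delayed feedback; reverberating network; Markovian arrival process; interspike interval statistics
\end{abstract}

\section{Introduction}

The Poisson process is the usual first description of a spike train, and its adequacy has long been disputed, both on experimental grounds \cite{Maimon,Averbeck} and on theoretical ones. A neuron which must collect several impulses fires more regularly than its Poisson input \cite{Softky}. A balance of excitation and inhibition restores the irregularity, but gives Poisson statistics only approximately \cite{Vreeswijk,Shadlen}. Pooling many independent trains does not in general remove the deviation \cite{Lindner}.

Exact results are known for a single neuron which sends its output to its own input. If the feedback is instantaneous, a perfect integrator with threshold 2 simply repeats its Poisson input, see \cite{Vinst}. If the feedback is delayed, the picture changes. Shchur and Vidybida \cite{SV} calculated the distribution of interspike intervals (ISI) for a class of threshold-2 neurons with a short excitatory line holding one impulse. They found a $\delta$-function at the delay and offered it as evidence against modeling neuronal activity by a Poisson process. An inhibitory line gives a jump instead \cite{VS}. With the excitatory line, the ISI sequence is not even a Markov chain of any order \cite{Vmark}, and it is suggested in \cite{Vmark} that the same should be true of neurons in reverberating networks.

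These works use the single neuron as a substitute for a network. In this paper we take up the question for networks themselves. Do thresholds and delays exclude Poisson firing?

There are two reasons to expect that they do. Just after a spike the neuron is at rest, and no line can bring it back to the threshold in zero time, so closely spaced input impulses cannot all be passed on. A loop could store spikes and supply the missing short intervals, but a loop tends to produce echoes like the $\delta$-function of \cite{SV}. We turn these two reasons into a proof for three classes of networks of arbitrary size: those without feedback, those without inhibition, and those with lines of bounded capacity (Theorem \ref{no}).

In general, however, the expectation is wrong. With feedback, inhibition and unlimited lines, a suitably tuned network converts a Poisson stream of intensity $\lambda$ into an exactly Poisson spike train of any intensity $r<\lambda$. This range of $r$ is the best possible in a stationary regime (Theorem \ref{yes}). So delayed feedback is compatible with Poisson firing, and by Theorem \ref{no} it is even necessary for it. More generally, with a sufficiently intense input, a tuned network reproduces any irreducible finite-state Markov model of spike trains, with no trace of the delays in its output (Theorem \ref{markov}). We know of no earlier construction of an exactly Poisson output from subthreshold input impulses and positive delays.

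Our network reads its input one impulse at a time and splices the pieces into short samples of a Poisson process. A dense sample takes long to prepare, so unfinished samples wait in a stack. The waiting leaves no trace because a last-come-first-served queue has the same output law as input law. This property is classical, see Burke \cite{Burke} for its prototype, Kelly \cite{Kelly}, and \cite{Daduna} for discrete time. We prove the version we need. Noise-free spiking networks with a pacemaker and stacks go back to Maass \cite{Maass}, and irrational time shifts have been used as counters in timed automata \cite{Miller}. The stack needed here must hold arbitrarily many exact spike times and release arbitrarily many within a fixed time. Deterministic maps which thin a Poisson process to one of lower intensity were found by Ball \cite{Ball} and by Holroyd, Lyons and Soo \cite{HLS}. Those maps see the whole input and are not required to be realized by a finite device.

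\section{Methods}

\subsection{Class of neuronal models}

We use essentially the class of \cite{SV,VS}. The depolarization of a neuron is
\[
V(t)=h\sum_l y(t-t_l),
\]
where $h>0$ and the $t_l\le t$ are the arrival times of the excitatory impulses received since the last reset. A reset erases all stored impulses. The following is assumed.
\begin{itemize}
\item Cond0: The neuron fires whenever $V(t)>V_0$, and only then.
\item Cond1: The function $y$ is non-negative and non-increasing, and $y(0+)=y(0)=1$.
\item Cond2: Firing is followed at once by a reset. There is no refractory period.
\item Cond3: The neuron has a threshold $n\ge2$, that is, $(n-1)h\le V_0<nh$.
\item Cond4: Neuron $i$ receives an external Poisson stream of excitatory impulses with intensity $\lambda_i\ge0$. Streams of different neurons are independent.
\end{itemize}
The leaky integrate-and-fire neuron, the perfect integrator and the binding neuron belong to this class. A neuron with $\lambda_i>0$ is called \emph{driven}.

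Fix $T>0$ with $nh\,y(T)>V_0$. A neuron can fire only when an excitatory impulse arrives, and it needs at least $n$ of them after a reset. Conversely, it cannot store $n$ impulses received within a time $T$ without firing.

\subsection{Type of feedback}

A network consists of finitely many neurons and lines. Parallel lines and lines from a neuron to itself are allowed.
\begin{itemize}
\item Prop1: Each line has a fixed positive delay.
\item Prop2: An \emph{unlimited} line conveys every spike of its source. A \emph{limited} line holds at most a fixed number of impulses and rejects spikes when full.
\item Prop3: An \emph{excitatory} line delivers impulses identical to the external ones. An impulse from an \emph{inhibitory} line resets the target.
\item Prop4: Among simultaneous impulses, the inhibitory ones act first. The excitatory ones are then added together, and $V$ is compared with $V_0$.
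\end{itemize}
The line of \cite{SV} is limited and excitatory. The inhibition in Prop3 is the fast inhibition of \cite{VS}.

A network either starts at time $0$ with finitely many impulses in its lines, or runs on the whole time axis with finitely many spikes in each bounded interval. In both cases, the external impulses after any moment are independent of everything up to that moment. A regime on the whole axis is \emph{stationary} if the joint law of all spike trains and external streams is invariant under time shifts.

\subsection{Markov models of spike trains}\label{map}

A \emph{Markov model} is an irreducible continuous-time chain on a finite set $Q$, given by a finite non-empty list of transitions. Transition $z$ leads from $q_z$ to $q'_z$, possibly with $q'_z=q_z$. It has a rate $\nu_z>0$, and it produces a spike in each member of a prescribed, possibly empty, subset of finitely many output trains. Put $\nu=\sum_z\nu_z$.

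These models are the Markovian arrival processes \cite{Neuts}. They include Poisson, Erlang and Markov-gated Poisson trains, as well as irreducible networks of finite-state stochastic neurons with instantaneous coupling.

We use the following standard realization. Take a Poisson process of intensity $\nu$ and give its points independent \emph{letters}, letter $z$ having probability $\nu_z/\nu$. At a point with letter $z$, transition $z$ is performed if the state is $q_z$, and otherwise nothing happens.

There is a \emph{synchronizing word}, that is, a sequence of letters which sends all states to the same state. To get one, take a spanning tree of transitions directed towards a root, and list them by decreasing distance from the root. This word occurs infinitely often in both time directions. Hence the past letters determine the present state, and this defines the stationary version of the model.

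\subsection{Biological status of the assumptions}

Parallel lines correspond to multiple synaptic contacts, and Prop3 idealizes shunting inhibition. Refractoriness is left out, as in \cite{SV,VS}, since it would exclude Poisson firing trivially. The negative results hold for all delays. The positive ones concern designed networks. They show what thresholds and delays permit, and are not meant as models of a real circuit.

\section{Results}

\subsection{Statements}

For a neuron $o$, let $U$ consist of $o$ and all neurons from which $o$ can be reached along unlimited excitatory lines.

\begin{theorem}\label{no}
Suppose that either
\begin{itemize}
\item[(i)] the unlimited excitatory lines form no directed cycle in $U$, or
\item[(ii)] no inhibitory line ends in $U$.
\end{itemize}
Then for every $r>0$ there are $\delta,L,t_0>0$ such that, for every initial state and every $t\ge t_0$, the law of the spike train of $o$ on $[t;t+L]$ is at total variation distance at least $\delta$ from the Poisson law of intensity $r$.
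\end{theorem}

Case (i) covers all networks without feedback and all networks with limited lines. Case (ii) covers all purely excitatory networks. The neurons need not be identical.

\begin{theorem}\label{yes}
(a) Fix a neuronal model satisfying Cond0--Cond3, and let $0<r<\lambda$. There is a network of copies of this neuron, with unlimited excitatory and inhibitory lines and a single driven neuron of input intensity $\lambda$, which has a stationary regime in which an output neuron fires as a Poisson process of intensity $r$. In particular, its ISIs are independent with density $p(t)=re^{-rt}$.

(b) In any network in a stationary regime, a neuron can fire as a Poisson process of intensity $r>0$ only if $r<\sum_i\lambda_i$.
\end{theorem}

\begin{theorem}\label{markov}
Fix a neuronal model satisfying Cond0--Cond3, a Markov model, and $\lambda\ge3\nu$. There is a network of the kind described in Theorem \ref{yes}(a) with a stationary regime in which the output neurons have exactly the joint law of the stationary spike trains of the Markov model.
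\end{theorem}

The networks constructed have two further properties. All neurons have finite mean firing rates in the stationary regime. Also, if the network is started from rest by one spike of a starter neuron, the law of its entire output after time $t$ converges in total variation to the stated law as $t\to\infty$.

\subsection{Networks which cannot fire as a Poisson process}

We prove Theorem \ref{no}. A Poisson process has $N$ points in a window of length $\varepsilon$ with probability of order $\varepsilon^N$. We show that, for large $N$, the network can produce such a burst only by using $N+1$ well-timed external impulses or by producing an echo.

In this subsection, walks and cycles use unlimited excitatory lines only. A neuron of $U$ is \emph{cyclic} if it lies on a cycle. For each cyclic neuron $c$, fix such a cycle and denote its total delay by $\ell_c$.

Consider the walks ending at $o$, including the trivial one, in which no neuron other than the first is cyclic. A non-cyclic neuron cannot be repeated, so there are finitely many such walks. A \emph{node} is a pair $(i,x)$, where $i$ is the first neuron of such a walk and $x$ is its total delay. It is a \emph{boundary} node if $i$ is cyclic, and an \emph{inner} node otherwise. If $(i,x)$ is inner, every unlimited excitatory line $j\to i$ with delay $\Delta$ gives a \emph{predecessor} node $(j,x+\Delta)$.

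Let $t_0$ exceed all the values $x$, and let $t\ge t_0$. Let $\varepsilon<1$ be smaller than all delays, the times $T$ of all neurons, and all positive differences between the values $x$. Put $J=]t;t+\varepsilon[$. The \emph{window} of a node $v=(i,x)$ is $J-x$, and $s_v$ is the number of spikes of $i$ in it. Define the event
\[
E=\{o\text{ fires at least }N\text{ times in }J,\text{ and not at all in }J+\ell_c\text{ for any cyclic }c\}.
\]
It concerns an interval $[t;t+L]$ with $L$ depending only on the network. The same is true of the constants $M,C_0,\dots,C_3$ below.

Firstly, there is $M$ such that on $E$ every boundary node has $s_v<M$. In case (i) there are no boundary nodes. In case (ii), a neuron of $U$ with threshold $n$ which receives impulses at $nk$ distinct moments of a window fires at least $k$ times in it, once for each group of $n$ consecutive moments. For a boundary node $(c,x)$, apply this along the cycle through $c$ and then along the walk to $o$. Sufficiently many spikes of $c$ in $J-x$ thus force a spike of $o$ in $J+\ell_c$, which $E$ excludes.

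Secondly, let $v=(i,x)$ be inner. Among the external impulses of $i$ in its window, let $f_v$ count those at which $i$ fires, and let $z_v$ count the others. If $t'<t''$ are consecutive spikes of $i$, then $]t';t'']$ contains at least two excitatory impulses, and at most one of them is counted in $f_v$. A limited line delivers no more than its capacity during a window, because $\varepsilon$ is less than its delay. Therefore
\[
s_v\le C_0+z_v+\sum s_{v'},
\]
where the sum has one predecessor $v'$ for each unlimited excitatory line into $i$. Passing to a predecessor increases $x$, so this inequality can be iterated only finitely often. On $E$ it gives
\begin{equation}\label{waste}
s_{(o,0)}\le C_1\Big(1+\sum_{v\ \rm inner}z_v\Big).
\end{equation}

Thirdly, trace each spike of $o$ in $J$ backwards. At an inner node, choose an excitatory impulse which arrived at the firing moment. If it came along an unlimited line, pass to the spike which sent it. The tracing ends at an impulse counted in some $f_v$, at an impulse from a limited line, or at a spike of a boundary node. The position inside the window is preserved, so the final node and moment determine the original spike. On $E$, the number of ends of the last two kinds is bounded. Hence
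\begin{equation}\label{roots}
s_{(o,0)}\le C_2+\sum_{v\ \rm inner}f_v.
\end{equation}

Fix $N\ge C_1(C_2+2)$. By (\ref{waste}) and (\ref{roots}), on $E$ we have
\[
\xi:=\sum_{v\ \rm inner}(f_v+z_v)\ge N-C_2+\frac N{C_1}-1\ge N+1.
\]
Different nodes with the same neuron have disjoint windows. So $\xi$ is a Poisson variable with mean at most $C_3\varepsilon$, and $\Pr(E)\le(C_3\varepsilon)^{N+1}$.

For a Poisson train of intensity $r$, the same event has probability at least
\[
e^{-r\varepsilon(1+|U|)}\frac{(r\varepsilon)^N}{N!},
\]
because the intervals $J+\ell_c$ do not meet $J$. For small $\varepsilon$ this exceeds $(C_3\varepsilon)^{N+1}$, and the difference is the required $\delta$. \qed

\subsection{Upper bound for the output intensity}

We prove Theorem \ref{yes}(b). Put $\Lambda=\sum_i\lambda_i$. Trace each output spike in $]0;t]$ backwards as above, now along all excitatory lines. The tracing ends at an external impulse in $]0;t]$ at which its neuron fired, or at one of the finitely many impulses present in the lines at time $0$.

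Two output spikes with the same end differ by an integer combination of the delays. Almost surely, no two points of a Poisson process differ by a member of a given countable set. So different output spikes have different ends. Let $W(t)$ count the external impulses in $]0;t]$ at which their neuron does not fire. By the ergodic theorem, $W(t)/t$ tends almost surely to a random limit $\omega$ with $\mathbb E\omega=\mathbb EW(1)$. Counting the ends gives $r\le\Lambda-\omega$ almost surely. In particular, some neuron $i$ is driven.

Take $\varepsilon<1$ smaller than all delays and so small that, with positive probability, no line delivers an impulse to $i$ in $]0;\varepsilon]$. This event is determined at time $0$. Independently of it, $i$ receives two external impulses in $]0;\varepsilon]$ with positive probability, and then it cannot fire at both. Hence $\mathbb E\omega>0$ and $r<\Lambda$. \qed

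\subsection{Operations on spike trains}\label{ops}

The remaining subsections prove Theorems \ref{yes}(a) and \ref{markov}. All neurons are now identical and all lines are unlimited. For Theorem \ref{yes}(a) put $\nu=r$. In both cases put
\[
a=\nu/\lambda,\qquad b=1-a.
\]
We measure time in a small unit, to be fixed in Sec.~\ref{jobs}, in which $T\ge4$. The input intensity in this unit is denoted by $\mu$.

\subsubsection{Exact operations on finite sets}

A \emph{packet} is a group of $\lceil n/2\rceil$ simultaneous excitatory impulses, delivered by parallel lines of equal delay. One packet does not fire a resting neuron. Two packets within time $T$, with no reset between them, do.

For finite subsets of $[-2;2]$, let $F(X_1,\dots,X_k;\,I_1,\dots,I_l)$ be the set of spikes of an initially resting neuron which receives a packet at every point of every $X_j$ and a reset at every point of every $I_j$. Let $\Ev X$ and $\Od X$ be the even-numbered and odd-numbered points of $X$ in increasing order. Let $\First X=\{\min X\}$, with $\First\emptyset=\emptyset$. For $X,Y\subset[-1;2]$ and $Z=X\cup Y$ we have
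\begin{align}
X\cup Y&=F(X,X,Y,Y;\,\emptyset),& X\cap Y&=F(X,Y;\,X,Y),\label{cupcap}\\
\Ev X&=F(X;\,\emptyset),& \Od X&=F(\{-2\},X;\,\emptyset),\label{evod}
\end{align}
\begin{align}
\First X&=F(\{-2\},\Od X;\,\Ev X),\label{first}\\
X\setminus Y&=F(Z;\,\Od Z,Y)\ \cup\ F(\{-2\},Z;\,\Ev Z,Y).\label{diff}
\end{align}
The union and (\ref{evod}) are immediate. In the intersection, Prop4 makes every arrival erase the past, so only two simultaneous packets cause a spike. In (\ref{first}) the first point of $X$ fires the neuron, and all later packets are separated by resets.

In the first term of (\ref{diff}), each odd point of $Z$ leaves the neuron with exactly one packet. The next even point fires it unless that point lies in $Y$. So this term is $(\Ev Z)\setminus Y$. In the same way the second term is $(\Od Z)\setminus Y$.

These identities hold however many points the sets have and however close those points are. The two in (\ref{cupcap}) hold for trains on the whole time axis.

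Now let $C$ have at most one point $c$. Write $X_{>C}=\{x\in X:x>c\}$, and $X_{>\emptyset}=\emptyset$. Inserting $c$ changes the parity of exactly the later points. Hence, with $X'=X\setminus C$,
\begin{equation}\label{gate}
X_{>C}=X'\cap\big(\Ev X'\ \triangle\ \Ev(X'\cup C)\big),
\end{equation}
where $\triangle$ is the symmetric difference. Constant sets $C$ give the restriction of $X$ to a fixed interval.

For $X,Y\subset[0;1]$, take $C=F(\First Y,\{2\};\emptyset)-3$. This is $\{-1\}$ if $Y\ne\emptyset$ and is empty otherwise. Then (\ref{gate}) gives $X$ if $Y\ne\emptyset$, and $\emptyset$ otherwise. Using union and difference, we can therefore choose between two sets according to whether a third is empty. A shift by a constant needs only a change of delay.

\subsubsection{Reading one external impulse}

Let $0\le c<e\le1$, where $e$ is fixed and $c$ is supplied as a spike. To \emph{read} $]c;e[$ is to produce one spike at the first external impulse in $]c;e[$, if there is one, and no other spikes. If $c$ is not supplied, nothing is to be produced.

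At time $c$, send a reset and $n-1$ excitatory impulses to the driven neuron $D$, and send it nothing else before $e$. Almost surely no external impulse arrives exactly at $c$. So the first spike of $D$ in $[c;e[$ is the impulse we want. But $D$ also fires at other times, and these spikes must be removed. We use three neurons, each of which is reset at $c$ and at $e$:
\begin{itemize}
\item $H_0$ receives a packet at every spike of $D$;
\item $H_1$ receives a packet at every spike of $D$ and at $c$;
\item $G$ receives a packet at every spike of $H_1$ and at $c$, and is reset by every spike of $H_0$.
\end{itemize}
The reading will be repeated periodically. Outside the intervals $[c;e[$, the identical neurons $H_0$ and $H_1$ have had the same input since their last common reset, so they fire together. Each packet then reaches $G$ together with a reset, and $G$ is silent. Inside $]c;e[$, neuron $H_1$ fires at the odd-numbered spikes of $D$ and $H_0$ at the even-numbered ones. As in (\ref{first}), $G$ fires only at the first. Thus $G$ performs the reading.

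\subsubsection{From programs to networks}

A \emph{program} has finitely many registers, each holding a finite subset of $[0;1]$. Its \emph{step} is a fixed finite list of instructions which form new sets from the registers, earlier results and constant sets. The instructions allowed are union, intersection, difference, $\First$, restriction to a fixed interval, shift by a constant (dropping points that would leave $[0;1]$), and choice according to emptiness.

A step also contains two readings. The first is of $]0;a[$. The second is of $]c;1[$, where $c\in[a;1[$ is computed during the step, and it may be skipped. At the end, some results become the new registers and some are the output.

\begin{lemma}\label{hardware}
For every program there are an integer $P$ and a network with one driven neuron which runs $P$ copies of the program. Up to a fixed time shift, the output of step $t$ of copy $j\in\{0,\dots,P-1\}$ appears in the \emph{frame} $[i;i+1]$, where $i=j+tP$. All readings are assigned pairwise disjoint, non-random intervals of the external stream.
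\end{lemma}

\begin{proof}
By the constructions above, a step is an acyclic diagram of neurons, if the two uses of $D$ are drawn as separate vertices. Its arrows carry shifts $d\ge-3$. Number the vertices $1,\dots,g$ so that every arrow goes to a larger number, and put $P=5g+5$.

At vertex $v$, in step $t$ of copy $j$, let the local time $s$ be represented by the real time
\[
s+5v+j+tP.
\]
An arrow $u\to v$ with shift $d$ becomes a line, or a group of parallel lines, with delay $5(v-u)+d>0$. A register passed from vertex $u$ to vertex $v$ of the next step uses the delay $P+5(v-u)>0$.

The pacemaker is a neuron with $n$ excitatory lines of delay $P$ to itself, firing at the multiples of $P$. It supplies a constant $s\ge-3$ to vertex $v$ with delay $5v+j+s>0$. It also resets each neuron which computes a function $F$ at local time $-3$, so that successive steps do not interfere.

The copies share $D$ and the output neurons. An output neuron forms the union of the corresponding outputs of all copies and needs no reset. All offsets $5v+j+tP$ are integers, and $(j,t)\mapsto j+tP$ is one-to-one. So the first readings are assigned different intervals $]i;i+a[$ with integer $i$, and the second readings different intervals $]i+a;i+1[$. In particular, no command reaches $D$ during another reading.
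\end{proof}

\subsection{A stack of spike patterns}\label{stack}

A \emph{job} is a non-empty finite subset of $]0;1]$ whose points carry labels from a fixed finite set. We need to keep arbitrarily many jobs in finitely many registers.

Fix an irrational $\alpha\in]0;1[$ and let $R$ be the rotation $x\mapsto x+\alpha$ modulo $1$ of $]0;1]$. A program can apply $R$ or $R^{-1}$ to a set by two restrictions, two shifts and a union. For a stored point $x$, let $d(x)$ be the number of jobs lying above the job of $x$. The stack is represented by the registers
\[
A_l=\{\text{stored points with label }l\},\qquad B=\{R^{d(x)}x:\ x\text{ is stored}\}.
\]
Suppose that different points in use lie on different orbits of $R$. Since $\alpha$ is irrational, $R^{d(x)}x$ is a stored point if and only if $d(x)=0$. So the top job $X=\bigcup_lX_l$ is taken off the stack by
\[
X_l=A_l\cap B,\qquad A_l\leftarrow A_l\setminus X,\qquad B\leftarrow R^{-1}(B\setminus X),
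\]
and a job $X$ is put on the stack by
\[
A_l\leftarrow A_l\cup X_l,\qquad B\leftarrow R(B)\cup X.
\]
The number of instructions does not depend on the size of the job or the depth of the stack.

In our program, each point will be the time of an external impulse plus a constant from a fixed countable set, and different points will come from different impulses. So the supposition about orbits holds almost surely.

\subsection{Output of the stack}

A step of the program is organized as follows.
\begin{enumerate}
\item Read $]0;a[$. If an impulse is found, create a new job from it. Otherwise take the top job off the stack, if there is one.
\item Advance the job in hand, using the second reading.
\item If the job is finished, output its result. Otherwise put it on the stack. When no job finishes, the output is $\emptyset$.
\end{enumerate}
Each reading uses a fresh piece of the stream, so a job evolves as a Markov chain. Let $\gamma$ be the law of the new job, a measure of total mass $\beta=1-e^{-\mu a}$. Let $K$ be the kernel of an advance which leaves the job unfinished, and $K'$ the kernel of an advance which gives a result. Put
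\[
\eta=\sum_{s\ge0}\gamma K^s,\qquad \Pi=(1-\beta)\delta_\emptyset+\eta K'.
\]
Let $S$ be the total number of advances needed by the job created in a given step, with $S=0$ if none is created. The mass of $\eta$ is $\sigma=\mathbb ES$. When $\sigma<\infty$, $\Pi$ is the law of the eventual result of that job, with $\emptyset$ standing for no job.

\begin{lemma}\label{lifo}
If $\sigma<1$, the stack has a stationary law under which the outputs of successive steps are independent with law $\Pi$. The program started with an empty stack can be coupled with the stationary one so that their outputs agree after an almost surely finite time.
\end{lemma}

\begin{proof}
Put $w=\eta K/(1-\beta)$. Since $\eta=\gamma+\eta K$, the mass of $w$ is $\rho=(\sigma-\beta)/(1-\beta)<1$. List the jobs of a stack from bottom to top, and define the probability law
\begin{equation}\label{pi}
\pi=(1-\rho)\sum_{d\ge0}w^{\otimes d}=(1-\rho)\delta_{\rm empty}+\pi\otimes w.
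\end{equation}
Let the stack have law $\pi$. After item 1, the stack is empty and no job is in hand with probability $(1-\beta)(1-\rho)$. On the complementary event, the remaining stack and the job in hand are distributed as
\[
\pi\otimes\gamma+(1-\beta)\,\pi\otimes w=\pi\otimes\eta.
\]
So, on the event that a job finishes, the new stack and the output are distributed as $\pi\otimes\eta K'$. On the event that none finishes, the output is $\emptyset$, and by (\ref{pi}) the new stack is distributed as
\[
(1-\beta)(1-\rho)\delta_{\rm empty}+\pi\otimes\eta K=(1-\beta)\pi.
\]
Together these give the law $\pi\otimes\Pi$. By induction, after $t$ steps the stack and the $t$ outputs have law $\pi\otimes\Pi^{\otimes t}$.

For the coupling, we may attach to each job its whole future path in advance, which does not change the law of the outputs. Give both systems the same new jobs. These are treated identically, since the initial jobs of the stationary system lie below them. The initial jobs are advanced exactly when the other system has no job in hand. As $\sigma<1$, the law of large numbers gives infinitely many such steps. So the finitely many initial jobs are eventually finished.
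\end{proof}

\subsection{Preparing one frame}\label{jobs}

It remains to design a job with $\sigma<1$ whose result is a Poisson process of intensity $\mu a$ on $]0;1[$.

Fix an integer $m>a/b$ and cut $]0;a]$ into $m$ equal cells. For a large integer $k$, choose the time unit so that $\mu$ is the smaller solution of
\begin{equation}\label{tune}
\big(1-\mu b\,e^{-\mu b}\big)^k=a.
\end{equation}
This solution exists for all large $k$ and tends to $0$ as $k\to\infty$. In particular, $T\ge4$ for large $k$. A job goes through the following stages, with one reading in each advance.

\medskip\noindent
{\em Stage 1: completing the sample.} The job starts with the point found in $]0;a[$, which is also its initial scanning position $x$. Suppose that the scan is in cell number $j$, and put $d=1-ja/m$. Read $]x+d;1[$, which is allowed because $x+d\ge1-a/m>a$. If an impulse $x'$ is found, add $x'-d$ to the job and make it the scanning position. Otherwise move to the left end of the next cell, or end the stage if $j=m$.

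By the lack of memory of the Poisson process, the set obtained is Poisson with intensity $\mu$ on $]0;a[$, when the absence of a job is counted as the empty set. Its number of points $N$ has mean $\mu a$. If $N\ge1$, the stage takes at most $N-1+m\le mN$ advances.

\medskip\noindent
{\em Stage 2: filling the rest of the frame.} For each of the $N$ points in turn, make up to $k$ attempts, stopping at the first success. In an attempt, read $]a;1[$ and, if an impulse $x'$ is found, read $]x';1[$ in the next advance. The attempt succeeds if the first reading finds an impulse and the second does not. On success, replace the point by $x'$. On failure, discard $x'$.

The density of success at $x'$ is
\[
\mu e^{-\mu(x'-a)}\,e^{-\mu(1-x')}=\mu e^{-\mu b},
\]
which does not depend on $x'$. By (\ref{tune}), each point independently stays with probability $a$, and moves to a uniform position in $]a;1[$ with probability $b$. Independent displacement of the points of a Poisson process gives a Poisson process \cite{Kingman}. The new intensity is $\mu a$ on $]0;a[$ and $(\mu a)b/b=\mu a$ on $]a;1[$, as required.

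The mean number of attempts per point is $b/(\mu be^{-\mu b})=e^{\mu b}/\mu$. An attempt takes at most $1+\mu b$ advances on average.

\medskip\noindent
{\em Stage 3: letters.} This stage is used only for Theorem \ref{markov}. For each point, from left to right, read $]a;1[$ repeatedly until an impulse is found. Divide $]a;1[$ beforehand into intervals which contain this impulse with probabilities $\nu_z/\nu$, and use them to choose the letter $z$ of the point.

The job keeps the map $\phi:Q\to Q$ obtained by composing the letters chosen so far, initially the identity. It records $(\phi,z)$ in the label of the point and then updates $\phi$. The stage takes $1/(1-e^{-\mu b})$ advances per point on average.

\medskip
Apart from its points, a job remembers only its stage, a cell number, the number and phase of an attempt, and $\phi$. These take finitely many values, and we write them into the label of every point. The label also gives the role of the point: scanning position, untreated, under treatment, treated, or candidate $x'$. An advance is then a finite case distinction using emptiness tests, $\First$, restrictions, constant shifts, relabeling and one reading. So the whole step is a program in the sense of Lemma \ref{hardware}.

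Adding the contributions of the stages, we get
\[
\sigma\le\mu am+a(1+\mu b)e^{\mu b}+\frac{\mu a}{1-e^{-\mu b}},
\]
where the last term is present only with Stage 3. Let $k\to\infty$. For Theorem \ref{yes}(a) the bound tends to $a<1$. For Theorem \ref{markov} we have $a\le1/3$, and it tends to $a+a/b\le5/6$. Fix $k$ so large that $\sigma<1$ and $T\ge4$.

\subsection{Poisson output}\label{poisson}

We prove Theorem \ref{yes}(a). Apply Lemma \ref{hardware} to the program with Stages 1 and 2. The $P$ copies use disjoint parts of the stream, so we can run them independently, each in its two-sided stationary regime.

By Lemma \ref{lifo} and Sec.~\ref{jobs}, the outputs in different frames are independent Poisson processes of intensity $\mu a$. The frames cover the time axis without overlap. So the output neuron fires as a Poisson process, and its intensity in the original time unit is $\lambda a=r$.

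The law of this regime is $P$-periodic. Shifting it by an independent time, uniform on $[0;P]$, makes it stationary and does not change the laws of the input and the output. \qed

\medskip
The output neuron can itself be placed on the feedback loops. Let $O$ be its spike train and $X$ the job in hand. In item 3 of the step, put $X\setminus(X\cap O)$ on the stack whenever this set is non-empty. The intersection in (\ref{cupcap}) ignores spikes from other frames, so the program is unchanged. The output spikes are now the signal which removes a finished job from circulation.

\subsection{Markov output}

We prove Theorem \ref{markov}. With Stage 3 included, the results in successive frames form a Poisson process with independent letters, as in Sec.~\ref{map}. Its intensity in the original unit is $\nu$. What remains is to pass the state of the model from each frame to the next.

From the labels of its result, a step can form two families of sets. The set $O_{q,o}$ consists of the points whose label $(\phi,z)$ has $\phi(q)=q_z$ and whose transition $z$ produces a spike in train $o$. These are the spikes of train $o$ if the frame starts in state $q$. The set $\Phi_{q,q'}$ is $\{0\}$ if the final map of the job sends $q$ to $q'$, and is empty otherwise. When no job finishes, the map is the identity.

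Add neurons $M_q$, $q\in Q$, shared by all copies. In the proof of Lemma \ref{hardware}, give them a common vertex number, later than those of the $\Phi_{q,q'}$. Regard $\Phi_{q,q'}$ as one train merged over all frames, and connect the new neurons so that their trains satisfy
\[
M_{q'}=\bigcup_q\big(M_q\cap\Phi_{q,q'}\big)+1.
\]
By (\ref{cupcap}), this takes an intersection followed by a union, with delay $1/2$ for each. If exactly one $M_q$ fires at the beginning of a frame, then exactly one fires at the beginning of the next, namely that of the updated state.

Finally, each copy intersects $M_q$ with its own constant $\{0\}$, and sends $O_{q,o}$ to output neuron $o$ if the intersection is non-empty. The network thus carries out the realization of Sec.~\ref{map}. On the whole axis, let the $M_q$ fire according to the state determined by the last synchronizing word. This agrees with their dynamics and gives the stationary Markov model at the output. A uniform shift, as in Sec.~\ref{poisson}, makes the whole regime stationary. \qed

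\subsection{Firing rates and start from rest}

A job has at most $s+1$ points after $s$ advances. The variable $S$ has a finite second moment, since it is bounded by a Poisson sum of independent terms with geometric tails. So by (\ref{pi}) the number of stored points has a finite mean. Each set formed in a step has size at most a constant times one plus this number. Each of the neurons $D$, $H_0$ and $H_1$ fires at most once per external impulse. Hence all mean firing rates are finite.

Now start from rest with empty lines. Let one spike of a starter neuron launch the pacemaker and, for Theorem \ref{markov}, fire one $M_q$ at the beginning of the first frame. All stacks start empty. By Lemma \ref{lifo}, the results can be coupled with the stationary ones so that they agree after a finite time. After the next synchronizing word the states agree too, and so do all later output spikes. This proves the convergence in total variation.

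\section{Conclusions and Discussion}

For the models of Sec.~2, we have settled whether a finite network with delays can fire exactly as a Poisson process. The negative conclusion drawn in \cite{SV} from one neuron holds for all purely excitatory networks and all networks with limited lines. It also holds for all networks without feedback, and it fails for networks in general. With tuned feedback, inhibition and unlimited lines, the intensities attainable in a stationary regime from one input stream are exactly $0<r<\lambda$, whatever the threshold and the decay law.

Theorem \ref{markov} shows that, within this class, delayed feedback has no universal signature in the output. The $\delta$-functions, jumps and non-Markov ISI sequences found for a single neuron can all be absent. For every irreducible finite-state Markov model, even one with instantaneous interactions, there is a Poisson-driven deterministic network with delays which no statistic of the output trains can tell from it.

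The construction depends on exact coincidences, on the rule Prop4 and on the absence of noise in all neurons but one. We do not claim that exactness survives a perturbation of the delays. We do not know whether exactly Poisson firing is possible when every neuron is driven, or when all delays are commensurate, which would rule out the stack of Sec.~\ref{stack}. The constant $3$ in Theorem \ref{markov} has not been optimized.

\end{document}
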